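\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Short proofs for relaxed optimal transport]{Short proofs of continuity and convergence \\ for relaxed optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adding a Bregman divergence to a finite optimal transport problem makes its minimizer unique.
Takatsu studied the continuity of this minimizer in the marginals and the relaxation parameter, and its computation by a gradient descent.
This paper gives short, self-contained proofs of the continuity theorem and, with a necessary correction of the step size, of the convergence theorem.
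\end{abstract}
\maketitle

\section{Introduction}
Let $C\in M_N(\mathbb{R})$ and let $x,y\in\mathbb{R}^N$ be probability vectors.
The \emph{relaxed optimal transport problem} asks for the minimizer of
\[
\langle C,\Pi\rangle+\gamma\,\mathcal{D}_f(\Pi,x\otimes y)
\]
among the nonnegative matrices $\Pi$ with row sums $x$ and column sums $y$.
Here $\gamma>0$, and $\mathcal{D}_f$ is the Bregman divergence of a strictly convex function $f$.
The choice $f(r)=r\log r$ gives the entropic problem used by Cuturi~\cite{Cu}.

For general $f$, Takatsu~\cite{T} gave two principal results.
The first, \cite[Theorem~3.11]{T}, is the joint continuity of the minimizer in $(\gamma,x,y)$, including the limits $\gamma\to0,\infty$ and marginals with vanishing entries.
Its proof combines cyclical monotonicity, approximation of optimal couplings, Lagrange multipliers, and estimates of the terms of $\mathcal{D}_f$ which become singular in the limit.
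We replace all of these by one comparison: each minimizer is tested against its translate by a \emph{fixed} matrix.
The translation does not move the singular entries, so their contributions cancel exactly.

The second result, \cite[Theorem~4.2, Corollary~4.3]{T}, is the convergence of two gradient descents whose iterates all have the prescribed marginals.
We treat both at once, by showing in turn that the iterates converge, that the limit has positive entries, and that the gradient vanishes there.
The middle step is the delicate one, and the pigeonhole principle settles it for all boundary faces simultaneously.
The step size printed in \cite{T} omits the constraint on the $(N,N)$-entry, and without this constraint the statement is false (Remark~\ref{counter}).
We restore it and add no hypothesis on $f,C,\gamma,x,y$.

Section~2 fixes the notation and introduces the translation.
We prove the continuity in Section~3 (Theorem~\ref{conti}) and the convergence in Section~4 (Theorem~\ref{descent}).
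The proofs use no result from the references.

\section{Optimal transport problem}
Fix $N\geq2$ and $C=(c_{ij})\in M_N(\mathbb{R})$.
We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $\mathcal{P}_N$ for the set of probability vectors in $\mathbb{R}^N$.
The entries of matrices $\Pi,P,Q,V$ are denoted by $\pi_{ij},p_{ij},q_{ij},v_{ij}$.

A \emph{coupling} between $x,y\in\mathcal{P}_N$ is a nonnegative matrix with row sums $x$ and column sums $y$.
The couplings form a compact convex set $\Pi(x,y)$, which contains $x\otimes y:=(x_iy_j)$.
Those minimizing $\langle C,\cdot\rangle$ are called \emph{optimal}, and they form a nonempty compact convex subset.
Since $\pi_{ij}\leq\min\{x_i,y_j\}$, every $\Pi\in\Pi(x,y)$ vanishes outside
\[
S(x,y):=\{(i,j)\mid x_iy_j>0\}.
\]
The difference of two elements of $\Pi(x,y)$ lies in
\[
T:=\{V\in M_N(\mathbb{R})\mid\text{all row sums and column sums of $V$ are $0$}\}.
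\]

\begin{lemma}\label{shift}
Suppose that $(x^n,y^n)\to(x,y)$ in $\mathcal{P}_N\times\mathcal{P}_N$ and that $P^n\in\Pi(x^n,y^n)$ converges to $P$.
Then $P\in\Pi(x,y)$.
For $Q\in\Pi(x,y)$ and $V:=(Q-P)/2$, we have $P^n+V\in\Pi(x^n,y^n)$ for all large $n$.
\end{lemma}
\begin{proof}
The constraints pass to the limit, so $P\in\Pi(x,y)$ and $V\in T$.
Only the signs of the entries of $P^n+V$ remain to be checked.
If $v_{ij}\geq0$, then $p^n_{ij}+v_{ij}\geq0$.
If $v_{ij}<0$, then $p_{ij}>0$ and $p^n_{ij}+v_{ij}\to(p_{ij}+q_{ij})/2>0$.
\end{proof}

\section{Relaxation}
Let $f\in C([0,1])\cap C^1((0,1])$ be strictly convex.
The limit $f'(0):=\lim_{r\downarrow0}f'(r)$ may be $-\infty$.
The function
\[
D_f(r,s):=f(r)-f(s)-f'(s)(r-s)
\]
is continuous on $[0,1]\times(0,1]$, strictly convex in $r$, and nonnegative, with equality exactly when $r=s$.

\begin{definition}
For $x,y\in\mathcal{P}_N$, $\Pi\in\Pi(x,y)$ and $\gamma\in(0,\infty)$, set
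\begin{align*}
\mathcal{D}_f(\Pi,x\otimes y)&:=\sum_{(i,j)\in S(x,y)}D_f(\pi_{ij},x_iy_j),\\
\mathcal{F}^\gamma_{x,y}(\Pi)&:=\langle C,\Pi\rangle+\gamma\,\mathcal{D}_f(\Pi,x\otimes y).
\end{align*}
\begin{enumerate}
\item The \emph{$(f,\gamma)$-coupling} $P^\gamma(x,y)$ is the minimizer of $\mathcal{F}^\gamma_{x,y}$ on $\Pi(x,y)$.
\item $P^0(x,y)$ is the minimizer of $\mathcal{D}_f(\cdot,x\otimes y)$ among the optimal couplings.
\item $P^\infty(x,y):=x\otimes y$ is the minimizer of $\mathcal{D}_f(\cdot,x\otimes y)$ on $\Pi(x,y)$.
\end{enumerate}
For $\gamma\in[0,\infty]$, put $\mathcal{C}^\gamma(x,y):=\langle C,P^\gamma(x,y)\rangle$.
\end{definition}

Each of the three minimizers exists and is unique, because a continuous, strictly convex function is minimized on a nonempty compact convex set.

The next theorem is \cite[Theorem~3.11]{T}.
For fixed marginals, the limits $\gamma\to0,\infty$ are standard (see \cite[Proposition~4.1]{PC} and \cite[Properties~7--9]{DPR}), and once \eqref{key} is known we conclude as in that case.
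For the Kullback--Leibler divergence and $\gamma\in(0,\infty)$, Ghosal, Nutz and Bernton~\cite[Theorem~1.4]{GNB} proved stability on much more general spaces.
They too pass a local optimality property to the limit, namely cyclical invariance.

\begin{theorem}\label{conti}
If $(x^n,y^n)\to(x,y)$ in $\mathcal{P}_N\times\mathcal{P}_N$ and $\gamma_n\in(0,\infty)$ tends to $\gamma\in[0,\infty]$, then
\[
\lim_{n\to\infty}P^{\gamma_n}(x^n,y^n)=P^\gamma(x,y).
\]
Consequently, $P^\gamma(x,y)$ and $\mathcal{C}^\gamma(x,y)$ are continuous in $(\gamma,x,y)\in[0,\infty]\times\mathcal{P}_N\times\mathcal{P}_N$.
\end{theorem}
\begin{proof}
By compactness, we may suppose that $P^n:=P^{\gamma_n}(x^n,y^n)$ converges to some $P\in\Pi(x,y)$, and it suffices to identify $P$.
Write $\mathcal{D}:=\mathcal{D}_f(\cdot,x\otimes y)$ and $\mathcal{D}_n:=\mathcal{D}_f(\cdot,x^n\otimes y^n)$.

Take $Q\in\Pi(x,y)$ with $Q\neq P$, and put $V:=(Q-P)/2$.
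For large $n$, Lemma~\ref{shift} and the minimality of $P^n$ give
\begin{equation}\label{min}
0\leq\langle C,V\rangle+\gamma_n\bigl(\mathcal{D}_n(P^n+V)-\mathcal{D}_n(P^n)\bigr).
\end{equation}
The matrix $V$ vanishes outside $S(x,y)$, and $x^n_iy^n_j\to x_iy_j>0$ on $S(x,y)$.
Hence
\begin{align*}
\mathcal{D}_n(P^n+V)-\mathcal{D}_n(P^n)
&=\sum_{(i,j)\in S(x,y)}\bigl(D_f(p^n_{ij}+v_{ij},x^n_iy^n_j)-D_f(p^n_{ij},x^n_iy^n_j)\bigr)\\
&\xrightarrow{n\to\infty}\mathcal{D}\Bigl(\frac{P+Q}{2}\Bigr)-\mathcal{D}(P)
<\frac{\mathcal{D}(Q)-\mathcal{D}(P)}{2},
\end{align*}
by the continuity of $D_f$ and the strict convexity of $\mathcal{D}$.
Inserting this into \eqref{min}, we obtain
\begin{equation}\label{key}
\langle C,P\rangle+\gamma_n\mathcal{D}(P)<\langle C,Q\rangle+\gamma_n\mathcal{D}(Q)
\qquad\text{for all large $n$}.
\end{equation}

If $\gamma\in(0,\infty)$, the limit of \eqref{key} shows that $P$ minimizes $\mathcal{F}^\gamma_{x,y}$.
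If $\gamma=\infty$, we first divide by $\gamma_n$ and find that $P$ minimizes $\mathcal{D}$.
If $\gamma=0$, the limit shows that $P$ is optimal; when $Q$ is optimal as well, the costs in \eqref{key} cancel and leave $\mathcal{D}(P)<\mathcal{D}(Q)$.
In each case $P=P^\gamma(x,y)$.

For the last assertion we must also allow $\gamma_n\in\{0,\infty\}$.
By the first assertion with constant marginals, we can choose $\gamma_n'\in(0,\infty)$ so close to $\gamma_n$ in $[0,\infty]$ that $\gamma_n'\to\gamma$ and $P^{\gamma'_n}(x^n,y^n)-P^{\gamma_n}(x^n,y^n)\to0$.
Applying the first assertion to $(\gamma'_n)$ finishes the proof.
\end{proof}

\begin{remark}
The divergence itself can tend to $\infty$ along a convergent sequence of couplings with varying marginals \cite[Remark~3.6]{T}, so the objective is not jointly continuous.
This is why we take the limit only of a difference.
Moreover, $\langle C,V\rangle$ does not depend on $n$.
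Thus \eqref{min} contains no error in the cost which would have to be compared with $\gamma_n$, and the case $\gamma=0$ needs no further work.
\end{remark}

\section{Gradient descent on couplings}
In this section we assume, as in \cite[Lemma~4.1]{T}, that $f$ also satisfies $f\in C^2((0,1])$ and $f'(0)=-\infty$, that all entries of $x,y\in\mathcal{P}_N$ are positive, and that $\gamma\in(0,\infty)$.
Let $M\subset\Pi(x,y)$ consist of the couplings with positive entries.
It is open in the affine space $x\otimes y+T$, and $\mathcal{F}:=\mathcal{F}^\gamma_{x,y}$ is $C^2$ on $M$.

Fix any inner product $g$ on $T$, with norm $|\cdot|$.
The gradient $G(\Pi)\in T$ of $\mathcal{F}$ at $\Pi\in M$ is determined by
\begin{equation}\label{grad}
g(G(\Pi),V)=\sum_{i,j=1}^N\bigl(c_{ij}+\gamma f'(\pi_{ij})-\gamma f'(x_iy_j)\bigr)v_{ij}
\qquad\text{for }V\in T.
\end{equation}
By convexity,
\begin{equation}\label{tangent}
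g(G(\Pi),Q-\Pi)\leq\mathcal{F}(Q)-\mathcal{F}(\Pi)\qquad\text{for }Q\in\Pi(x,y).
\end{equation}
In particular, $G(\Pi)=0$ implies $\Pi=P^\gamma(x,y)$.

Let $\varepsilon(\Pi)$ be the largest $t\in[0,1]$ such that $\Pi-tG(\Pi)\geq\Pi/2$ entrywise.
Then $\Pi-tG(\Pi)\in M$ for $t\in[0,\varepsilon(\Pi)]$.
When $G(\Pi)\neq0$, we set
\[
H(\Pi):=\max_{t\in[0,\varepsilon(\Pi)]}\frac{d^2}{dt^2}\mathcal{F}(\Pi-tG(\Pi)),
\qquad
\tau(\Pi):=\min\left\{\frac{|G(\Pi)|^2}{H(\Pi)},\,\varepsilon(\Pi)\right\}.
\]

\begin{lemma}\label{step}
The functions $\varepsilon,H,\tau$ are positive and continuous on $\{\Pi\in M\mid G(\Pi)\neq0\}$.
\end{lemma}
\begin{proof}
The formulas
\[
\frac1{\varepsilon}=\max\Bigl\{1,\ \max_{i,j}\frac{2G_{ij}}{\pi_{ij}}\Bigr\},
\qquad
H=\gamma\max_{s\in[0,1]}\sum_{i,j=1}^Nf''(\pi_{ij}-s\varepsilon G_{ij})\,G_{ij}^2
\]
show that $\varepsilon>0$ and that $\varepsilon,H$ are continuous.
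Since $t\mapsto\mathcal{F}(\Pi-tG(\Pi))$ is strictly convex on $[0,\varepsilon(\Pi)]$, we have $H>0$.
The claim for $\tau$ follows.
\end{proof}

The following theorem contains the corrected forms of \cite[Theorem~4.2, Corollary~4.3]{T}; see Remark~\ref{dictionary}.
The estimate \eqref{decrease} is taken from \cite{T}.
The distance estimate after it is the classical Fej\'er monotonicity argument for gradient methods (see \cite{BGIS}, \cite{BN}).
Sato~\cite{Sa} treats descent on an open domain when the objective blows up at the boundary.
Here $\mathcal{F}$ is bounded, so its sublevel sets may reach the boundary.

\begin{theorem}\label{descent}
Start from any $\Pi^1\in M$, for instance $\Pi^1=x\otimes y$.
Put $\Pi^{n+1}:=\Pi^n$ if $G(\Pi^n)=0$, and otherwise
\[
\Pi^{n+1}:=\Pi^n-\tau(\Pi^n)G(\Pi^n).
\]
Then every $\Pi^n$ lies in $M$, and $\lim_{n\to\infty}\Pi^n=P^\gamma(x,y)$.
\end{theorem}
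\begin{proof}
We have $\Pi^n\in M$ because $\tau\leq\varepsilon$.
By \eqref{tangent}, we may suppose that $G^n:=G(\Pi^n)\neq0$ for all $n$.
Write $t_n:=\tau(\Pi^n)>0$, and let $Q\in\Pi(x,y)$ be a cluster point of $(\Pi^n)$.

\emph{The sequence converges to $Q$.}
Taylor's formula and $t_nH(\Pi^n)\leq|G^n|^2$ give
\begin{equation}\label{decrease}
\mathcal{F}(\Pi^n)-\mathcal{F}(\Pi^{n+1})\geq t_n|G^n|^2-\frac{t_n^2}{2}H(\Pi^n)\geq\frac{t_n}{2}|G^n|^2.
\end{equation}
Thus $\mathcal{F}(\Pi^n)$ decreases to $\mathcal{F}(Q)$.
By \eqref{tangent} and \eqref{decrease},
\begin{align*}
|\Pi^{n+1}-Q|^2-|\Pi^n-Q|^2
&=2t_n\,g(G^n,Q-\Pi^n)+t_n^2|G^n|^2\\
&\leq2t_n\bigl(\mathcal{F}(Q)-\mathcal{F}(\Pi^{n+1})\bigr)\leq0.
\end{align*}
The distance to the cluster point $Q$ is nonincreasing, so $\Pi^n\to Q$.

\emph{The limit lies in $M$.}
Fix a $g$-orthonormal basis of $T$.
One of the finitely many closed orthants contains $\Pi^n-Q$ for infinitely many $n$.
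Choose $V=\Pi^m-Q$ in this orthant.
Then
\[
a_n:=g(\Pi^n-Q,V)
\]
tends to $0$ and is nonnegative for infinitely many $n$.
Suppose that $Q$ has a zero entry.
Where $q_{ij}=0$, we have $v_{ij}=\pi^m_{ij}>0$ and $f'(\pi^n_{ij})\to-\infty$.
Where $q_{ij}>0$, the sequence $f'(\pi^n_{ij})$ is bounded.
Hence $g(G^n,V)\to-\infty$ by \eqref{grad}, and
\[
a_{n+1}-a_n=-t_n\,g(G^n,V)>0\qquad\text{for all large $n$}.
\]
Together with $a_n\to0$, this forces $a_n<0$ for all large $n$, a contradiction.

\emph{The limit is the minimizer.}
If $G(Q)\neq0$, then Lemma~\ref{step} gives $\Pi^n-\Pi^{n+1}\to\tau(Q)G(Q)\neq0$, which is impossible for a convergent sequence.
Therefore $G(Q)=0$ and $Q=P^\gamma(x,y)$.
\end{proof}

\begin{remark}
In \cite{T}, a boundary limit is excluded by observing that an entry tending to $0$ would have to increase.
This is carried out for one configuration of zeros.
For other configurations, the increment of a single entry can involve divergent terms of opposite signs.
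The quantity $a_n$ keeps Takatsu's idea while giving all divergent terms the same sign.
Pairing a divergent gradient with a fixed vector is also used by Alvarez, Bolte and Brahic~\cite{ABB} for Hessian Riemannian gradient flows.
\end{remark}

\begin{remark}\label{dictionary}
The iterations of \cite{T} are written in the coordinates $Z=(\pi_{ij})_{i,j<N}$.
For $g(V,W)=\sum_{i,j<N}v_{ij}w_{ij}$, the block $(G_{ij})_{i,j<N}$ is the Euclidean gradient in $Z$, which is the direction used in \cite[Theorem~4.2]{T}.
For $g=\langle\cdot,\cdot\rangle$, the matrix $G$ is the Riemannian gradient used in \cite[Corollary~4.3]{T}.
In both cases, the three families of step bounds in \cite{T} express the inequality $\Pi-tG(\Pi)\geq\Pi/2$ at the entries $(i,j)$, $(i,N)$ and $(N,j)$ with $i,j<N$, together with $t\leq1$.
Our only change is to require it at $(N,N)$ as well.
Since
\[
\pi_{NN}=x_N+y_N-1+\sum_{i,j<N}\pi_{ij},
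\]
the added requirement follows from the others when $x_N+y_N\geq1$.
In that case our iterations coincide with the printed ones.
\end{remark}

\begin{remark}\label{counter}
In general the requirement at $(N,N)$ cannot be dropped, even when the printed iteration is well defined.
Take
\[
N=2,\quad f(r)=r\log r,\quad\gamma=1,\quad x=y=\Bigl(\frac47,\frac37\Bigr),\quad
C=\begin{pmatrix}1&0\\0&0\end{pmatrix}.
\]
In the coordinate $z=\pi_{11}\in(1/7,4/7)$, we have
\[
\mathcal{F}'(z)=1+\log\frac{z(z-1/7)}{(4/7-z)^2},\qquad\mathcal{F}''(z)>\frac1{z-1/7}.
\]
The iteration of \cite[Theorem~4.2]{T} starts at $16/49$.
For $z\in I:=(2/7,16/49]$, we have $z/2<1-\log2<\mathcal{F}'(z)\leq1$.
So the printed step bound is $z/(2\mathcal{F}'(z))$, and $H$ is a maximum over the segment $[z/2,z]\subset(1/7,4/7)$.
It follows that $H\geq\mathcal{F}'(z)^2\mathcal{F}''(z/2)$, and one step decreases $z$ by at most
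\[
\frac{\mathcal{F}'(z)}{\mathcal{F}''(z/2)}<\frac12\Bigl(z-\frac27\Bigr).
\]
Thus the iterates never leave $I$.
The minimizer, however, is smaller than $2/7$, because $\mathcal{F}'(2/7)=1-\log2>0$.
After multiplying $C$ and $\gamma$ by $4$, the iteration of \cite[Corollary~4.3]{T} produces the same sequence.
\end{remark}

\begin{thebibliography}{9}
\bibitem{ABB}
F.~Alvarez, J.~Bolte and O.~Brahic,
\emph{Hessian Riemannian gradient flows in convex programming},
SIAM J. Control Optim. \textbf{43} (2004), 477--501.

\bibitem{BN}
J.~Y.~Bello Cruz and T.~T.~A.~Nghia,
\emph{On the convergence of the forward-backward splitting method with linesearches},
arXiv:1501.02501.

\bibitem{BGIS}
R.~Burachik, L.~M.~Gra\~na Drummond, A.~N.~Iusem and B.~F.~Svaiter,
\emph{Full convergence of the steepest descent method with inexact line searches},
Optimization \textbf{32} (1995), 137--146.

\bibitem{Cu}
M.~Cuturi,
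\emph{Sinkhorn distances: Lightspeed computation of optimal transport},
Advances in Neural Information Processing Systems \textbf{26} (2013), 2292--2300.

\bibitem{DPR}
A.~Dessein, N.~Papadakis and J.-L.~Rouas,
\emph{Regularized optimal transport and the rot mover's distance},
J. Mach. Learn. Res. \textbf{19} (2018), no.~15, 1--53.

\bibitem{GNB}
P.~Ghosal, M.~Nutz and E.~Bernton,
\emph{Stability of entropic optimal transport and Schr\"odinger bridges},
arXiv:2106.03670.

\bibitem{PC}
G.~Peyr\'e and M.~Cuturi,
\emph{Computational optimal transport},
Found. Trends Mach. Learn. \textbf{11} (2019), 355--607.

\bibitem{Sa}
K.~Sato,
\emph{Projected-gradient analysis for open-domain convex optimization under boundary blow-up: Application to controllability scoring},
arXiv:2607.23674.

\bibitem{T}
A.~Takatsu,
\emph{Relaxation of optimal transport problem via strictly convex functions},
arXiv:2102.07336.
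\end{thebibliography}
\end{document}
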